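\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.9cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dist}{\operatorname{dist}}
\allowdisplaybreaks

\title{Dimension-free semi-global stability for phase retrieval from Gabor measurements with tapered windows}
\author{Claude}
\date{Autonomous unpublished manuscript}

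\begin{document}
\maketitle

\begin{abstract}
\noindent
Stability estimates for phase retrieval from Gabor measurements usually require either a Gaussian window or a lower bound on the ambiguity function of the window. The Hann and Blackman windows meet neither requirement, because their ambiguity functions have infinitely many zeros.

We show that these zeros cause no instability if the window is symmetric, real-analytic on its closed support interval, positive inside it and zero at both ends. For all square-integrable signals, the spectrogram then determines the ambiguity function of the signal Lipschitz continuously, in a weighted $L^2$ norm whose weight is positive at every lag shorter than the window. The analogous linear inequality is false, and so is the statement for the rectangular window.

In $\CC^L$, we deduce semi-global stability for the Gabor coefficients with respect to a shorter smooth window on time-frequency atolls, without any bandlimit. The constant depends on the height and the spectral gap of the atolls, but not otherwise on $L$ or on the window length $W$. The estimate is Lipschitz if the window is also shifted by fractions of a sample. With integer shifts alone there is an additional error, of relative size $O(W^{-5/2})$ for the Hann window. Our constants come from a compactness argument and are not explicit.
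\end{abstract}

\textbf{Keywords} Phase retrieval, Gabor frames, Ambiguity function, Hann window

\vspace{5pt}
\textbf{Mathematics Subject Classification} 42C15, 42A38, 94A12, 45Q05

\section{Introduction}

In ptychography and in audio processing, one often has to compute a signal from its spectrogram. In infinite dimensions this cannot be done in a uniformly stable way \cite{CCD,AG}. The familiar reason is that the relative phase of two well separated components leaves almost no trace in the data. It was therefore proposed in \cite{ADGY} to reconstruct \emph{semi-globally}, that is, up to one phase factor on each \emph{atoll} of the time-frequency plane on which the signal is large. For the Gaussian window, lack of connectivity is indeed the only obstruction to stability \cite{GR}.

Alaifari and Wellershoff \cite{AW} carried this programme to $\CC^L$ and to other windows. Their main estimate concerns bandlimited signals, needs a lower bound on the ambiguity function of the window across twice the band, and propagates phase in time. A dual estimate propagates phase in frequency. They left open the case of time-frequency atolls \cite[section 3.2]{AW}.

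A simple example shows why the lower bound matters. Consider a rectangular window of length $W$, where $W$ divides $L$, and a train of unit spikes at distance $W$. The window always contains exactly one spike. Hence the spectrogram is constant, and it does not change when the train is shifted. These measurements are as well connected as possible, and the failure is due to zeros of the ambiguity function. The Hann window has such zeros too, and it loses the same kind of information when three spike trains are superimposed incoherently (example \ref{ex:hann}). One has to ask whether the windows used in practice suffer from a second source of instability, which is invisible in the Gaussian theory.

The results closest to this question are the following.
\begin{enumerate}
\item[i.] Rathmair \cite{R} introduced \emph{stable lifted phase retrieval}, a Lipschitz estimate for products of nearby Gabor coefficients, and combined it with Poincar\'e inequalities. He verified it for the one-sided exponential and for $\exp(t-\e^t)$. His criterion requires an ambiguity function without zeros.
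\item[ii.] The estimates in \cite{ADGY,GR,GR2} use the holomorphic structure of the Gaussian. The work \cite{BPPTR} gives local $L^2$ stability at particular signals, for Gaussian and Hermite windows.
\item[iii.] Wigner deconvolution followed by angular synchronisation \cite{IPSV,PMVI} relies on an invertible linear step. The local-to-global theory of \cite{CDDL} assumes local stability, and the Cheeger upper bound of \cite{FG} concerns real scalars.
\item[iv.] Uniqueness in the presence of zeros is studied in \cite{AW2,B,PJLT}.
\end{enumerate}

We prove that there is no second source of instability for a class of windows which we call tapers (definition \ref{def:taper}). It contains the Hann, Blackman, sine and Welch windows. Our main theorem states that, for a taper $\phi$ supported in $[0,1]$, the squared modulus of the ambiguity function $\A[\phi]$ in the identity
\[
\|M_\phi[f]-M_\phi[g]\|_2^2=\iint |\A[\phi]|^2\,|\A[f]-\A[g]|^2
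\]
may be replaced, at the cost of a constant in the resulting lower bound, by a weight without zeros in $(-1,1)\times\R$. Here $M_\phi$ is the spectrogram and $f,g\in L^2(\R)$ are arbitrary. To our knowledge, this is the first lifted Lipschitz estimate which holds for all signals and reaches across zeros of the ambiguity function. It yields estimates on time-frequency atolls in $\CC^L$ which are uniform in the dimension, up to an aliasing term that disappears if fractional shifts of the window are allowed.

No linear inversion formula can give such a result. We have to use that $f\otimes\overline f-g\otimes\overline g$ has rank at most two, and we do so in two ways. A dispersive estimate prevents the ambiguity function of such a kernel from concentrating on distant zero curves. For the remaining curves, a blow-up argument reduces the theorem to a uniqueness statement for distributions without any decay, which we prove by studying the two ends of the window.

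\paragraph{Outline} Section \ref{sec:pre} fixes the notation. Section \ref{sec:stab} contains the stability estimates and three examples which show their limits. In section \ref{sec:rank} we state the two properties of kernels of rank two on which everything rests. The proofs are collected in section \ref{sec:proofs}.

\section{Prerequisites}\label{sec:pre}

For $f,\phi\in L^2(\R)$, the Gabor transform and the measurements are
\[
\V_\phi[f](c,\omega):=\int f(u)\overline{\phi(u-c)}\e^{-2\pi\ii u\omega}\dd u,\qquad M_\phi[f]:=|\V_\phi[f]|^2 .
\]
For $x,\phi\in\CC^L$, indexed periodically, we use the normalisation of \cite{AW}:
\[
\V_\phi[x](m,n):=\frac1{\sqrt L}\sum_{j=0}^{L-1}x(j)\overline{\phi(j-m)}\e^{-2\pi\ii jn/L},\qquad M_\phi[x]:=|\V_\phi[x]|^2 .
\]
In both settings, $\A[f]:=\V_f[f]$ is the ambiguity function. For a kernel $T\in L^2(\R^2)$ we write
\[
T^\flat(t,s):=T(t,t-s),\qquad \A[T](s,\xi):=\int T^\flat(t,s)\e^{-2\pi\ii t\xi}\dd t ,
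\]
so that $\A[f\otimes\overline f]=\A[f]$. We call $s$ the lag. If $T$ is Hermitian, then $|\A[T]|$ is invariant under $(s,\xi)\mapsto(-s,-\xi)$.

We use the ambiguity function relation in the following form \cite[lemma 2.10]{R}. If $f,g,\gamma\in L^2(\R)$, $F=\V_\gamma[f]$, $G=\V_\gamma[g]$ and $\tau\in\R^2$, then
\begin{equation}\label{eq:amb}
\big\|F\,\overline{F(\cdot+\tau)}-G\,\overline{G(\cdot+\tau)}\big\|_2=\big\|(\A[f]-\A[g])\,\A[\gamma](\cdot+\tau)\big\|_2 .
\end{equation}
The same identity holds in $\CC^L$ with Frobenius norms. It follows from \cite[lemma 2.2]{AW} by polarisation in the window.

\begin{definition}\label{def:taper}
A \emph{taper} is a function $\phi:\R\to[0,\infty)$ which is positive on $(0,1)$, vanishes elsewhere, satisfies $\phi(1-u)=\phi(u)$, and agrees on $[0,1]$ with a function that is real-analytic near $[0,1]$. Its \emph{order} $k\ge1$ is the order of the zero of that function at $0$.
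\end{definition}

The sine window $\sin\pi u$ and the Welch window $u(1-u)$ have order one. The Hann window $\sin^2\pi u$ and the Blackman window $0.36\sin^2\pi u+0.64\sin^4\pi u$ have order two. By symmetry,
\begin{equation}\label{eq:psi}
|\A[\phi](1-\ell,\xi)|=|\widehat{\psi_\ell}(\xi)|,\qquad\text{where }\psi_\ell(q):=\phi(q)\phi(\ell-q),\quad 0<\ell<2 .
\end{equation}
The function $|\A[\phi]|$ is even in each variable and vanishes for $|s|\ge1$.

\begin{lemma}\label{lem:window}
Let $\phi$ be a taper of order $k$. The following hold for $|s|<1$, with positive constants independent of $s$ and $\xi$.
\begin{enumerate}
\item[i.] $|\A[\phi](s,\xi)|\le C(1+|\xi|)^{-k-1}$.
\item[ii.] $|\A[\phi](s,\xi)|\ge c(1-|s|)^{2k+1}$ if $(1-|s|)|\xi|\le1/4$.
\item[iii.] For every $\varepsilon>0$ there are $H\ge1$ and $c>0$ such that $|\A[\phi](s,\xi)|\ge c\,\xi^{-2k-1}$ whenever
\[
\min\{|s|,1-|s|\}\,\xi\ge H\qquad\text{and}\qquad\dist\big((1-|s|)\xi-k/2,\Z\big)\ge\varepsilon .
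\]
\end{enumerate}
\end{lemma}
\begin{proof}\renewcommand{\qedsymbol}{}
See appendix \ref{app:window}, where we also show that $\A[\phi](s,\cdot)$ has infinitely many zeros if $0<|s|<1$.
\end{proof}

\section{Stability estimates for tapered windows}\label{sec:stab}

\subsection{Stability of the lifted problem}

\begin{theorem}[Main theorem]\label{thm:main}
Let $\phi$ be a taper of order $k$. There are $A\ge2$ and $C>0$, depending only on $\phi$, such that the weight
\[
w(s,\xi):=(1-s^2)_+^{4k+2}\,(1+|\xi|)^{-A}
\]
satisfies
\[
\iint w\,|\A[f]-\A[g]|^2\dd s\dd\xi\le C\,\|M_\phi[f]-M_\phi[g]\|_2^2\qquad\text{for all }f,g\in L^2(\R).
\]
\end{theorem}
\begin{proof}\renewcommand{\qedsymbol}{}
See section \ref{ssec:main}.
\end{proof}

The measurements contain no information on lags $|s|\ge1$, so the set on which $w$ is positive is as large as possible. For the same reason, we compare phases by means of a shorter window. From now on we fix a non-zero $\gamma\in C_c^\infty(0,1/2)$. It is used only to describe the signals. The measurements are always taken with $\phi$.

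\begin{corollary}\label{cor:lifted}
Let $\phi$ be a taper. There is $C=C(\phi,\gamma)$ such that, for $f,g\in L^2(\R)$, $|\tau_1|\le1/4$ and $|\tau_2|\le1$, the functions $F=\V_\gamma[f]$ and $G=\V_\gamma[g]$ satisfy
\[
\big\|F\,\overline{F(\cdot+\tau)}-G\,\overline{G(\cdot+\tau)}\big\|_2\le C\,\|M_\phi[f]-M_\phi[g]\|_2 .
\]
\end{corollary}
\begin{proof}
The function $\A[\gamma](\cdot+\tau)$ is supported in $|s|\le3/4$ and decays rapidly. Its squared modulus is therefore at most $Cw$, and we may apply \eqref{eq:amb}.
\end{proof}

We turn to $\CC^L$. For integers $4\le W\le L/2$ and $0\le\theta<1$, let
\[
\phi_{W,\theta}(j):=\phi\Big(\frac{j+\theta}W\Big),\qquad \phi_W:=\phi_{W,0},\qquad\gamma_W(j):=\gamma\Big(\frac jW\Big),\qquad j=0,\dots,L-1 .
\]
Given $x,y\in\CC^L$, we write $F=\V_{\gamma_W}[x]$, $G=\V_{\gamma_W}[y]$ and
\[
\mathcal N:=\{\tau\in\Z^2: |\tau_1|\le W/4,\ |\tau_2|\le L/W\},\qquad
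\Gamma(x,y):=\max_{\tau\in\mathcal N}\big\|F\,\overline{F(\cdot+\tau)}-G\,\overline{G(\cdot+\tau)}\big\|_{\mathrm F}.
\]

\begin{theorem}[Lifted stability in $\CC^L$]\label{thm:discrete}
Let $\phi$ be a taper of order $k$. There is $C=C(\phi,\gamma)$ such that, for all $4\le W\le L/2$ and all $x,y\in\CC^L$,
\begin{align}
\Gamma(x,y)&\le C\Big(\int_0^1\|M_{\phi_{W,\theta}}[x]-M_{\phi_{W,\theta}}[y]\|_{\mathrm F}^2\dd\theta\Big)^{1/2},\label{eq:frac}\\
\Gamma(x,y)&\le C\Big(\|M_{\phi_W}[x]-M_{\phi_W}[y]\|_{\mathrm F}+W^{-k-1/2}\,\|M_{\phi_W}[x]\|_{\mathrm F}\Big).\label{eq:single}
\end{align}
\end{theorem}
\begin{proof}\renewcommand{\qedsymbol}{}
See section \ref{ssec:discrete}.
\end{proof}

\begin{remark}
For the Hann window, $M_{\phi_{W,\theta}}[x]$ is a trigonometric polynomial of degree two in $\theta/W$. The interpolation basis for the nodes $\theta=0,\frac15,\dots,\frac45$ is bounded on $[0,1]$ uniformly in $W$. The integral in \eqref{eq:frac} may thus be replaced by the sum over these five shifts.
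\end{remark}

\subsection{Time-frequency atolls}

\begin{definition}
Let $\delta,\lambda>0$. A set $\Omega\subset\Z_L^2$ is a \emph{$(\delta,\lambda)$-atoll} of $x$ if $|F|\ge\delta$ on $\Omega$ and
\[
\lambda\min_{c\in\CC}\sum_{z\in\Omega}|h(z)-c|^2\le\frac1{|\mathcal N|}\sum_{\tau\in\mathcal N}\ \sum_{z\in\Omega\cap(\Omega-\tau)}|h(z)-h(z+\tau)|^2\qquad\text{for all }h:\Omega\to\CC .
\]
\end{definition}

Thus $\lambda$ bounds the spectral gap of the graph in which points differing by an element of $\mathcal N$ are adjacent. Edges run in time and in frequency simultaneously. Summing along paths shows that every connected component of $\{|F|\ge\delta\}$ is an atoll with $\lambda=L^{-6}$. For well connected sets, $\lambda$ depends only on the shape of $\Omega$ in units of $W\times L/W$.

\begin{theorem}[Stability on time-frequency atolls]\label{thm:atoll}
Let $\phi$ be a taper, $4\le W\le L/2$ and $x,y\in\CC^L$. If $\Omega_1,\dots,\Omega_p$ are disjoint $(\delta,\lambda)$-atolls of $x$, then
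\[
\inf_{\alpha_1,\dots,\alpha_p\in\R}\Big(\sum_{j=1}^p\|F-\e^{\ii\alpha_j}G\|_{\ell^2(\Omega_j)}^2\Big)^{1/2}\le\frac1\delta\Big(1+\frac{4\|F\|_\infty}{\delta\sqrt\lambda}\Big)\,\mathcal E ,
\]
where $\mathcal E$ is the right-hand side of either \eqref{eq:frac} or \eqref{eq:single}.
\end{theorem}

The passage from products to phases is standard, and we follow \cite{AW,CDDL,IPSV}.

\begin{proof}
Write $F=|F|\sigma_F$ and $G=|G|\sigma_G$ with unimodular $\sigma_F,\sigma_G$, and let $h=\sigma_F/\sigma_G$. For $|c|=1$, we have on each atoll
\[
|F-cG|\le\delta^{-1}\big||F|^2-|G|^2\big|+\|F\|_\infty|h-c| .
\]
The first term contributes at most $\Gamma(x,y)/\delta$. For unimodular $\sigma,\sigma'$ and $a>0$, $a'\ge0$, one has $|\sigma-\sigma'|\le2|a\sigma-a'\sigma'|/a$. Hence restricting $c$ to the unit circle increases $\min_c\|h-c\|_{\ell^2(\Omega_j)}$ by a factor of at most two. The same inequality gives
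\[
|h(z)-h(z')|\le2\delta^{-2}\big|F(z)\overline{F(z')}-G(z)\overline{G(z')}\big|,\qquad z,z'\in\Omega_j .
\]
It follows that $\sum_j\min_{|c|=1}\|h-c\|^2_{\ell^2(\Omega_j)}\le16\lambda^{-1}\delta^{-4}\Gamma(x,y)^2$. Now apply theorem \ref{thm:discrete}.
\end{proof}

With corollary \ref{cor:lifted} in place of theorem \ref{thm:discrete}, the same proof gives a Lipschitz estimate on atolls in $\R^2$, with no additive term.

\subsection{Limits of the estimates}

\begin{example}[The rectangular window]
Let $\phi=1_{[0,1)}$ and let $W$ be an even divisor of $L$. Take for $x$ the indicator of $W\Z$ and let $y=x(\cdot-W/2)$. For every $\theta$, both spectrograms equal $1/L$ everywhere and have Frobenius norm one. On the other hand, $F$ and $G$ have disjoint supports, so that
\[
\Gamma(x,y)^2\ge\frac2W\sum_j|\gamma(j/W)|^4\longrightarrow2\|\gamma\|_4^4\qquad(W\to\infty).
\]
Thus \eqref{eq:frac} fails, and \eqref{eq:single} fails with any factor $o(1)$ in place of $W^{-k-1/2}$.
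\end{example}

\begin{example}[The estimate is non-linear]\label{ex:hann}
Let $\phi$ be the Hann window, $6\mid W$ and $W\mid L$. If $x_j$ is the indicator of $jW/6+W\Z$, then
\[
\sum_{j=0}^5(-1)^jM_{\phi_{W,\theta}}[x_j](m,n)=\frac1L\sum_{j=0}^5(-1)^j\sin^4\pi\Big(\frac j6+\frac{\theta-m}W\Big)=0 .
\]
However, $\sum_j(-1)^j\A[x_j](0,3L/W)\neq0$. By the transference argument of section \ref{ssec:discrete}, the inequality $\iint w|\A[T]|^2\le C\iint|\A[\phi]|^2|\A[T]|^2$ fails for Hermitian kernels $T$ of rank six.
\end{example}

\begin{example}[The additive term]
Let $L$ be even and $W$ odd, and let $x,y$ be the indicators of the even and of the odd indices. Then $\A[x]-\A[y]$ is supported exactly on the points $(m,L/2)$ with $m$ even. At these points $\A[\phi_W]$ vanishes, as the substitution $j\mapsto W+m-j$ shows. Hence $M_{\phi_W}[x]=M_{\phi_W}[y]$. If $\gamma_W\ne0$, then $\A[\gamma_W](m,L/2)\ne0$ for the largest lag $m$ which occurs in $\gamma_W$. Applying \eqref{eq:amb} with $\tau=(0,0)$ and $\tau=(1,0)$, we find $\Gamma(x,y)>0$. So some additive term is needed in \eqref{eq:single}. That real windows lose information in even dimensions is known; see the discussion in \cite{B}.
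\end{example}

\begin{remark}
Our proof gives neither a value for $C$ nor an efficient algorithm. We do not know whether theorem \ref{thm:main} extends to the Hamming window, which does not vanish at its ends.
\end{remark}

\section{Two properties of kernels of rank two}\label{sec:rank}

The first property is a uniqueness theorem. We need it for a taper and also for its blow-up at an end. Let $(\varphi,\ell_*)$ be either $(\phi,1)$, with $\phi$ a taper, or $(q_+^k,\infty)$, with $k\ge1$ an integer. As in \eqref{eq:psi}, put $\psi_\ell(q)=\varphi(q)\varphi(\ell-q)$.

Let $K$ be a distribution on the strip $\Sigma=\{(u,v):0<u-v<2\ell_*\}$. We say that $K$ has \emph{local rank at most two} if every matrix $(\langle K,f_i\otimes g_j\rangle)_{i,j}$ has rank at most two, provided that all $f_i\otimes g_j$ are test functions on $\Sigma$. We say that $K$ is \emph{tame} if, for some $m\in\mathbb N$, the distribution $K^\flat$ belongs locally to the Hilbert space $\mathcal H_m$ with norm
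\[
\|P\|_{\mathcal H_m}^2:=\iint(1+\xi^2)^{-m}(1+\eta^2)^{-1}|\widehat P(\xi,\eta)|^2\dd\xi\dd\eta .
\]
For tame $K$, we define
\[
\M K(t,\ell):=\int K^\flat(t-q,\ell)\,\psi_\ell(q)\dd q
\]
by duality. This is legitimate because the transposed operator maps a test function to a compactly supported function all of whose $t$-derivatives are Lipschitz.

\begin{theorem}[Rigidity]\label{thm:rigid}
If $K$ is tame, has local rank at most two and satisfies $\M K=0$, then $K=0$.
\end{theorem}

\begin{remark}
For $K(u,v)=f(v+1)\overline{f(u)}-g(v+1)\overline{g(u)}$ and $\varphi=\phi$, the equation $\M K=0$ says that the windowed signals have equal autocorrelations. Hence two functions in $L^2_{\mathrm{loc}}(\R)$ with the same spectrogram with respect to a taper agree up to a phase on every interval of length one. No growth condition is needed.
\end{remark}

The second property concerns the distant zeros of $\A[\phi]$. By lemma \ref{lem:window}, away from $s=0$ they lie near the hyperbolas $(1-|s|)\xi\in k/2+\Z$.

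\begin{proposition}[No concentration on hyperbolas]\label{prop:disp}
There are absolute constants $\varepsilon_0,\kappa_0\in(0,1/100)$ such that for all $0<\kappa\le\kappa_0$ and $B,C_1\ge1$ there is $\Lambda$ with the following property. Let $s_0\in\R$ and $r,N>0$ with $rN\ge\Lambda$, and put
\[
Q:=\{(s,\xi):|s-s_0|\le\kappa r,\ |\xi-N|\le\kappa N\}.
\]
Let $T\in L^2(\R^2)$ be supported in the band $|u-v-s_0|\le r/2$ and agree there with a sum of two tensor products of functions in $L^2_{\mathrm{loc}}(\R)$. Suppose that $\mathrm d\mu=\e^{-2B\xi/N}|\A[T]|^2\dd s\dd\xi$ satisfies
\begin{equation}\label{eq:hyp}
\mu(Q)=1,\qquad\mu(\{\xi>0\}\setminus Q)\le\kappa^2,\qquad\iint\Big(1+\frac{|\xi|}N\Big)^{-2B-1}|\A[T]|^2\le C_1 .
\end{equation}
Then, for all $\alpha,\beta,c\in\R$,
\[
\mu\big(\{(s,\xi)\in Q:\dist(s\xi+\alpha s+\beta\xi+c,\Z)\le\varepsilon_0\}\big)\le\tfrac16 .
\]
\end{proposition}

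\section{Proofs of the main results}\label{sec:proofs}

\subsection{Proof of theorem \ref{thm:rigid}}

Let $K$ be as in the theorem and $P=K^\flat$. For an open interval $I$ of length less than one, let $\triangle_I=\{(u,v)\in I^2:v<u\}$. We first show that $K$ vanishes on one such triangle. The case distinction in the next lemma is modelled on the regularity theory of functional equations of Levi-Civita type.

\begin{lemma}\label{lem:smooth}
Suppose that $K=K_0+\sum_{i=1}^\rho a_i\otimes b_i$ on $\triangle_I$, where $\rho\ge1$, $K_0\in C^\infty(I^2)$ and $a_i,b_i\in\mathcal D'(I)$. Suppose also that each of the families $(a_i)$ and $(b_i)$ is linearly independent on every subinterval. Then each family has a non-trivial linear combination which is smooth on some subinterval.
\end{lemma}
\begin{proof}
Let $I'$ be the open middle third of $I$ and $\ell_1=|I|/3$. For $c\in I'$, consider the $2\rho$ distributions $a_i(c+\cdot)$ and $b_i(c-\cdot)$ on $(0,\ell_1)$. They depend smoothly on $c$.

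Suppose first that they are linearly dependent for every $c$. Near a point at which their rank is maximal, Cramer's rule gives smooth coefficients, not all zero at any $c$, such that
\[
\sum_i\alpha_i(c)\,a_i(c+\ell)=\sum_i\beta_i(c)\,b_i(c-\ell).
\]
By the independence of each family, both $\alpha(c)$ and $\beta(c)$ are non-zero. The wave front set of the left side contains only multiples of $\mathrm dc+\mathrm d\ell$, and that of the right side only multiples of $\mathrm dc-\mathrm d\ell$. So both sides are smooth, and fixing $c$ proves the claim.

Suppose now that they are independent at some $c_0$. Let $\chi\in C_c^\infty(0,\ell_1)$. Putting $t=c+\ell$ in $\M K=0$ and integrating against $\chi(\ell)$, we obtain
\[
\iint\chi(u-v)\,\varphi(u-c)\,\varphi(c-v)\,K(u,v)\dd u\dd v=0\qquad\text{in }\mathcal D'(I').
\]
Choose $\epsilon>0$ with $\supp\chi\subset(3\epsilon,\ell_1)$, and a smooth $\omega$ equal to $1$ on $(-\infty,\epsilon]$ and to $0$ on $[2\epsilon,\infty)$. The functions
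\begin{align*}
X_i(c,u)&=\omega(u-c)\int\chi(u-v)\varphi(c-v)b_i(v)\dd v,\\
Y_i(c,v)&=\int(1-\omega(u-c))\chi(u-v)\varphi(u-c)a_i(u)\dd u
\end{align*}
are smooth for $u\ge c$ and $v\le c$ respectively, since $\varphi$ is evaluated only in $[\epsilon,\ell_1]$. As $K_0$ contributes a smooth function of $c$, we get
\[
\sum_i\int_{u>c}\varphi(u-c)X_i(c,u)a_i(u)\dd u+\sum_i\int_{v<c}\varphi(c-v)Y_i(c,v)b_i(v)\dd v\in C^\infty(I').
\]
We differentiate $k+1$ times and divide by $\varphi^{(k)}(0+)$. This shows that
\begin{equation}\label{eq:elliptic}
\sum_i\Big((-1)^{k+1}\langle b_i(c-\cdot),\chi\varphi\rangle\,a_i(c)+\langle a_i(c+\cdot),\chi\varphi\rangle\,b_i(c)\Big)
\end{equation}
is the sum of a smooth function and of Volterra operators with smooth kernels applied to the $a_i$ and $b_i$. Such operators are pseudodifferential of order $-1$, so they improve local Sobolev regularity by one.

By the independence at $c_0$ and the positivity of $\varphi$, there are $2\rho$ choices of $\chi$ for which the matrix of coefficients in \eqref{eq:elliptic} is invertible on a small neighbourhood $U$ of $c_0$. Thus, if all $a_i,b_i$ lie in $H^\sigma_{\mathrm{loc}}(U)$, they lie in $H^{\sigma+1}_{\mathrm{loc}}(U)$. They are therefore smooth on $U$.
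\end{proof}

\begin{lemma}\label{lem:triangle}
There is an interval $I$ such that $K=0$ on $\triangle_I$.
\end{lemma}
\begin{proof}
Fix a short interval $I_0$. For $c\in I_0$, consider the form $K(f,g)=\langle K,f\otimes g\rangle$ on test functions in $I_0$, with $f$ supported to the right of $c$ and $g$ to the left. Choose $c_0$ at which its rank $\rho\le2$ is maximal, and $f_i,g_j$ with $(K(f_i,g_j))_{i,j\le\rho}$ equal to the identity matrix. These functions remain admissible for all $c$ in an interval $I$ around $c_0$. By maximality, $K(f,g)=\sum_iK(f,g_i)K(f_i,g)$ for all $f,g$ admissible at any $c\in I$. Hence $K=\sum_{i=1}^\rho a_i\otimes b_i$ on $\triangle_I$.

Among all intervals and all such representations, take one with minimal $\rho$, and suppose that $\rho\ge1$. Both families are then independent on every subinterval. Applying lemma \ref{lem:smooth} twice, shrinking $I$ and changing bases, we may write $K=\sum_{i,j}m_{ij}\,a_i\otimes b_j$ with $a_1$ and $b_1$ smooth. We claim that, after shrinking $I$ again,
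\begin{equation}\label{eq:form}
K=a\otimes b'+a'\otimes b\qquad\text{with $a$ and $b$ smooth and nowhere zero.}
\end{equation}
This is clear if $\rho=1$ or $m_{22}=0$. Otherwise,
\[
K=\Big(m_{11}-\frac{m_{12}m_{21}}{m_{22}}\Big)a_1\otimes b_1+\Big(a_2+\frac{m_{12}}{m_{22}}a_1\Big)\otimes(m_{21}b_1+m_{22}b_2).
\]
Lemma \ref{lem:smooth}, with the first term as $K_0$, shows that the last factor is smooth on a subinterval. This proves \eqref{eq:form}.

Consequently $P(t,\ell)=a(t)b(t-\ell)\big(h(t)-\tilde h(t-\ell)\big)$ for two distributions $h,\tilde h$. This is a smooth function of $\ell$, up to $\ell=0$, with values in distributions in $t$. The equation $P(\cdot,\ell)*\psi_\ell=0$ thus holds for each small $\ell$. The functions $\psi_\ell/\int\psi_\ell$ form an approximate identity as $\ell\to0$, and the limit gives $h=\tilde h$. Dividing by $\ell$ before taking the limit then gives $ab\,\partial_th=0$. So $h$ is constant and $K=0$ on $\triangle_I$, contrary to the minimality of $\rho\geq 1$.
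\end{proof}

For $0<\ell<\ell_*$, let $S_\ell=\{t:(t,\ell)\in\supp P\}$ and $Z_\ell=\R\setminus S_\ell$.

\begin{lemma}\label{lem:gap}
Let $0<\ell_1<\ell_*$ and let $I\subset Z_{\ell_1}$ be an open interval. Then each of $I+\ell_1$ and $I-\ell_1$ is contained either in $Z_{\ell_1}$ or in $S_{\ell_1}$. In particular, $Z_{\ell_1}=\R$ if $|I|>\ell_1$.
\end{lemma}
\begin{proof}
Since $\psi_\ell(\ell-q)=\psi_\ell(q)$, it suffices to treat $I+\ell_1$. Let $t_1\in I$. Choose a small $\epsilon$ such that $P$ vanishes for $|t-t_1|<\epsilon$ and $\ell\in J=(\ell_1-\epsilon/3,\ell_1+\epsilon/3)$. For $\ell\in J$, the restriction of $\psi_\ell$ to $[0,\ell]$ continues analytically to a fixed convex complex neighbourhood $O$ of $[0,\ell_1]$. Let $\psi_\ell^+$ be this continuation on the real line, multiplied by $1_{q>0}$.

Put $P_+=1_{t>t_1}P$ and $Y=P_+*\psi_\ell^+$ for $t<t_1+\ell_1+\epsilon$, with convolution in $t$. If $\ell\in J$ and $t$ lies in $I'=\{|t-t_1-\ell_1|<\epsilon/3\}$, then $|t-\ell-t_1|<2\epsilon/3$. Therefore $Y=\M K=0$ on $I'\times J$.

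With $\delta_0$ the Dirac mass, we have
\[
\partial_q^{k+1}\psi_\ell^+=c_\ell\,(\delta_0-1_{q>0}h_\ell),\qquad c_\ell=\varphi^{(k)}(0+)\,\varphi(\ell)\ne0,
\]
where $h_\ell$ is holomorphic on $O$. The $j$-fold Volterra convolution power of $h_\ell$ is $O(C^j/(j-1)!)$ on compact subsets of $O$, and likewise for each derivative in $\ell$. The sum $\varrho_\ell$ of these powers is thus holomorphic on $O$ and smooth in $\ell$, and
\[
P_+=c_\ell^{-1}(\delta_0+1_{q>0}\varrho_\ell)*\partial_t^{k+1}Y .
\]
As $Y$ vanishes on $I'\times J$, the function $t\mapsto\int P(t,\ell)\chi(\ell)\dd\ell$ is real-analytic on $I'$ for every $\chi\in C_c^\infty(J)$. Hence $I'\subset Z_{\ell_1}$ as soon as $I'$ meets $Z_{\ell_1}$. So the indicator of $Z_{\ell_1}$ is locally constant on $I+\ell_1$.
\end{proof}

\begin{lemma}\label{lem:line}
Let $\ell_0\in(0,\ell_*]$ be finite. If $P$ vanishes for $\ell<\ell_0$ and for $\ell_0<\ell<\ell_0+\epsilon$, then it vanishes near $\ell=\ell_0$.
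\end{lemma}
\begin{proof}
No derivative of a Dirac mass belongs to $H^{-1}(\R)$. Since $K$ is tame, $P=\pi_0\otimes\delta_{\ell_0}$ near the line, where $\pi_0\in\mathcal D'(\R)$ and $\pi_0*\psi_{\ell_0}=0$.

Take points $t_1<\dots<t_n$ of $\supp\pi_0$ with $t_n-t_1<\ell_0$, and test $K$ near $u=t_i$ and $v=t_j-\ell_0$. All these pairs lie in $\Sigma$, and $K$ vanishes near them if $i<j$. The resulting matrices are block triangular. So $n\le2$, and $\supp\pi_0$ is discrete. Near $t_i$ we can write $\pi_0=Q_i(\partial)\delta_{t_i}$ with a polynomial $Q_i\ne0$. The corresponding diagonal block $Q_i(\partial_u+\partial_v)(\delta_{t_i}\otimes\delta_{t_i-\ell_0})$ has rank $\deg Q_i+1$. Hence $\sum_i(\deg Q_i+1)\le2$.

Suppose that $t'\in\supp\pi_0$. For $t$ slightly larger than $t'$, only points of $(t'-\ell_0,t']$ contribute to $\pi_0*\psi_{\ell_0}(t)$. The equation then takes one of the forms
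\[
c_1\psi_{\ell_0}(t-t')+c_2\psi_{\ell_0}'(t-t')=0,\qquad c_1\psi_{\ell_0}(t-t')+c_2\psi_{\ell_0}(t-t'')=0 .
\]
In the first, $(c_1,c_2)\ne0$, which is impossible because $\psi_{\ell_0}$ has a zero of finite positive order at $0$. In the second, $c_2\neq0$ and $0<t'-t''<\ell_0$, and we reach a contradiction by letting $t\downarrow t'$.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:rigid}]
By lemmas \ref{lem:triangle} and \ref{lem:gap}, $S_\ell$ is empty for all small $\ell$. Suppose that $S_\ell\ne\emptyset$ for some $\ell<\ell_*$, and let $\ell_0>0$ be the infimum of such $\ell$. Fix $0<\epsilon\le\ell_0/100$ with $\ell_0+\epsilon<\ell_*$. Let $S$ be the union of the $S_\ell$ over $\ell\in J=[\ell_0,\ell_0+\epsilon)$. We claim that
\begin{equation}\label{eq:three}
\text{$S$ contains no points $u_1<u_2<u_3$ with $u_{i+1}-u_i\ge\epsilon$ and $u_3-u_1<\ell_0$.}
\end{equation}
Otherwise, choose $(u_i,v_i)\in\supp K$ with $u_i-v_i\in J$. All $(u_i,v_j)$ lie in $\Sigma$, and $u_i-v_j<\ell_0$ for $i<j$. Test functions near these points give a triangular $3\times3$ matrix with non-zero diagonal, which the rank condition forbids.

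By \eqref{eq:three}, the part of $S$ in any interval of length $\ell_0/2$ is covered by two intervals of length $\epsilon$. Let $\ell\in J$ with $S_\ell\ne\emptyset$. Then $Z_\ell$ has a component $I$ longer than $2\epsilon$, which is bounded by lemma \ref{lem:gap}. No interval longer than $2\epsilon$ is contained in $S_\ell$. By the same lemma, translation by $\pm\ell$ therefore maps intervals of $Z_\ell$ longer than $2\epsilon$ into $Z_\ell$. It follows that all $I+n\ell$ are components of $Z_\ell$. Their left end points form a progression $t_\ell+\ell\Z\subset S_\ell$.

Suppose that this happens for three distinct $\ell\in J$. Let $\ell,\ell'$ be two of them and $d=|\ell-\ell'|<\epsilon$. Modulo $\ell'$, the sequence $t_\ell+n\ell$ moves in steps of length $d$. On each revolution it comes within $\epsilon$ of $t_{\ell'}$ at most $3\epsilon/d$ times. The proportion of its terms within $\epsilon$ of $t_{\ell'}+\ell'\Z$ is thus asymptotically at most $3\epsilon/\ell_0\le0.03$. Deleting all such terms from the three progressions leaves an $\epsilon$-separated subset of $S$ of lower density at least
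\[
\frac{3\cdot0.94}{1.01\,\ell_0}>\frac2{\ell_0}.
\]
This contradicts \eqref{eq:three}. So $S_\ell\neq\emptyset$ for at most two $\ell\in J$. The infimum $\ell_0$ is then attained and isolated, which contradicts lemma \ref{lem:line}.

We have shown that $P=0$ for $\ell<\ell_*$, and this finishes the case $\ell_*=\infty$. If $\ell_*=1$, the kernel $K(v+1,u-1)$ satisfies the same hypotheses: it corresponds to $P(t+1-\ell,2-\ell)$, which lies locally in $\mathcal H_{m+1}$, and $\psi_{2-\ell}$ is a translate of $\psi_\ell$. Hence $P=0$ for $1<\ell<2$ as well. Lemma \ref{lem:line} with $\ell_0=1$ completes the proof.
\end{proof}

\subsection{Proof of proposition \ref{prop:disp}}

In this proof, $C$ denotes absolute constants and we identify kernels with their $\flat$-versions. Define $S\in L^2$ by $\A[S]=1_Q\e^{-B\xi/N}\A[T]$, so that $\|S\|_2=1$. Let $X=s\xi+\alpha s+\beta\xi$. Multiplying the ambiguity function by $\e^{2\pi\ii nX}$ amounts to the unitary shear
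\[
U_nS(t,s)=\e^{2\pi\ii n\alpha s}\,S(t+ns+n\beta,s).
\]
We will show that, if $\Lambda$ is large enough,
\begin{equation}\label{eq:decay}
\Big|\int_Q\e^{2\pi\ii nX}\dd\mu\Big|=|\langle U_nS,S\rangle|\le C\Big(\frac1n+n\kappa\Big),\qquad1\le n\le\frac1{100\kappa}.
\end{equation}
The proposition then follows from Fej\'er's kernel. Indeed, let $n_0\ge100$, $\varepsilon_0=1/(6n_0)$ and $\kappa_0=n_0^{-2}$. The average $n_0^{-1}\sum_{j=1}^{n_0}\e^{2\pi\ii j(X+c)}$ has modulus at least $1/2$ on the set in question. By \eqref{eq:decay}, its mean square on $Q$ is at most $C(\log n_0)/n_0$. It remains to fix $n_0$ large.

\emph{Step 1: frequency blocks.} Let $\eta$ be the variable dual to $s$. Fix a real even $\vartheta\in C_c^\infty(-1/4,1/4)$ with $\int\vartheta^4=1$. For $\zeta\in\R$, let $\Pi_\zeta$ be the Fourier multiplier $\vartheta(\eta/N-\zeta)^2$. Then $\int\Pi_\zeta^2\dd\zeta$ is the identity. The shear $U_n$ translates $\eta$ by $n\xi+n\alpha$, and $|\xi/N-1|\le\kappa$ on $Q$. With $\zeta'=\zeta-n-n\alpha/N$, we obtain
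\begin{equation}\label{eq:comm}
\int\|\Pi_\zeta U_nS-U_n\Pi_{\zeta'}S\|_2^2\dd\zeta\le Cn^2\kappa^2 .
\end{equation}

\emph{Step 2: the blocks almost have rank two.} The frequencies dual to $u$ and $v$ are $\xi+\eta$ and $-\eta$. With $b_1(p)=\e^{-Bp}\vartheta(p-1)$ and $b_2(p)=\e^{-Bp}\vartheta(p)$, consider the tensor product multiplier
\[
b_1\Big(\frac{\xi+\eta}N-\zeta\Big)\,b_2\Big(\zeta-\frac\eta N\Big)=\e^{-B\xi/N}\,\vartheta\Big(\frac\eta N-\zeta+\frac\xi N-1\Big)\,\vartheta\Big(\frac\eta N-\zeta\Big).
\]
It vanishes for $\xi\le0$. Let $R^0_\zeta$ be the result of applying it to $T$. We split $\A[T]$ into its parts on and off $Q$ and use Plancherel's theorem, integrating first in $\zeta$. The first two conditions in \eqref{eq:hyp} give $\int\|R_\zeta^0-\Pi_\zeta S\|_2^2\dd\zeta\le C\kappa^2$.

Next, approximate $b_1,b_2$ in the Schwartz topology by functions $\tilde b_1,\tilde b_2$ with compactly supported inverse Fourier transforms, so closely that
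\[
\int|\tilde b_1(p+q)\tilde b_2(-q)-b_1(p+q)b_2(-q)|^2\dd q\le\frac{\kappa^2}{C_1}(1+|p|)^{-2B-1},\qquad p\in\R .
\]
Define $R_\zeta$ like $R^0_\zeta$, using $\tilde b_1,\tilde b_2$. The last condition in \eqref{eq:hyp} gives $\int\|R_\zeta-R_\zeta^0\|_2^2\dd\zeta\le\kappa^2$. Now $R_\zeta$ is the convolution of $T$ with a tensor product supported in $|u|,|v|\le C_2/N$, where $C_2$ depends only on $\kappa,B,C_1$. If $\Lambda\ge8C_2$, then $R_\zeta$ agrees on the band $|s-s_0|\le r/4$ with a kernel of rank at most two.

Let $\chi$ be the indicator of $|s-s_0|\le2\kappa r$, and let $\Theta$ be the inverse Fourier transform of $\vartheta^2$. By Plancherel's theorem in $\zeta$,
\[
\int|\Pi_\zeta S(t,s)|^2\dd\zeta=\int N|\Theta(Ns')|^2\,|S(t,s-s')|^2\dd s' .
\]
Hence $\int\|(1-\chi)\Pi_\zeta S\|_2^2\dd\zeta\le\int_{|p|\ge\kappa\Lambda}|\Theta|^2\le\kappa^2$ for large $\Lambda$. Together with \eqref{eq:comm}, these estimates yield
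\begin{equation}\label{eq:blocks}
|\langle U_nS,S\rangle|\le\int|\langle U_n\chi R_{\zeta'},\chi R_\zeta\rangle|\dd\zeta+Cn\kappa,\qquad\int\|R_\zeta\|_2^2\dd\zeta\le C .
\end{equation}

\emph{Step 3: dispersion.} Cut the support of $\chi$ into the pieces $t_j\le t<t_j+r/16$, where $t_j=jr/16$. In the coordinates $(u,v)$, the $j$-th piece lies in the square $\square_j$ of side $r/4$ centred at $(t_j,t_j-s_0)$. Since $n\kappa\le1/100$, its image under $t\mapsto t+ns+n\beta$ lies in $\square_j'=\square_j+n(s_0+\beta)(1,1)$. Both families of squares have bounded overlap and lie in the band $|s-s_0|\le r/4$.

The singular value decomposition on $\square_j$ gives a majorant $|R_\zeta(u,v)|\le f(u)g(v)$ with $\|f\|_2\|g\|_2\le\sqrt2\,\|R_\zeta\|_{L^2(\square_j)}$. In the same way, $|R_{\zeta'}|\le\tilde f\otimes\tilde g$ on $\square_j'$. We apply the Cauchy--Schwarz inequality, grouping $f$ with $\tilde f$ and $g$ with $\tilde g$. Both changes of variables have Jacobian $n$, so that
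\[
\iint f(u)\tilde f(u+n(u-v)+n\beta)\;g(v)\tilde g(v+n(u-v)+n\beta)\dd u\dd v\le\frac1n\|f\|_2\|\tilde f\|_2\|g\|_2\|\tilde g\|_2 .
\]
Summing over $j$ gives $|\langle U_n\chi R_{\zeta'},\chi R_\zeta\rangle|\le Cn^{-1}\|R_{\zeta'}\|_2\|R_\zeta\|_2$. With \eqref{eq:blocks}, this proves \eqref{eq:decay}.\qed

\subsection{Proof of theorem \ref{thm:main}}\label{ssec:main}

Let $T=f\otimes\overline f-g\otimes\overline g$, $D=4k+2$ and $\ell=1-s$. Put
\[
E=\iint|\A[\phi]|^2|\A[T]|^2=\|M_\phi[f]-M_\phi[g]\|_2^2,\qquad\mathrm d\nu=(1-s^2)_+^D\,|\A[T]|^2\dd s\dd\xi .
\]
We may assume that $\nu\ne0$. The parameters are chosen in the following order and depend only on $\phi$. Let $H$ be given by lemma \ref{lem:window}.iii for $\varepsilon=\varepsilon_0$, and let $\kappa=\min\{\kappa_0,\varepsilon_0/(2H)\}$. Let $B\ge D$ be a sufficiently large multiple of $\kappa^{-4}$. Finally, let $\Lambda\ge4H$ be given by proposition \ref{prop:disp}, for a constant $C_1=C_1(k,B)$ which appears below.

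We select a scale by maximising
\[
\Phi(r,N)=r^{-B}N^{-2B}Z(r,N),\qquad Z(r,N)=\int\e^{-B\ell/r-2B|\xi|/N}\dd\nu,
\]
over $0<r\le2$ and $rN\ge\Lambda$. The maximum exists because $\Phi\le(\Lambda N)^{-B}\nu(\R^2)$. It suffices to show that
\begin{equation}\label{eq:goal}
\max\Phi\le CE .
\end{equation}
Indeed, the choice $r=2$ then gives $\nu(\{|\xi|\le N\})\le CN^{2B}E$ for all $N\ge\Lambda$, and dyadic summation proves the theorem with $A=2B+1$.

Let $(r,N)$ be a maximiser and $Z=Z(r,N)$.

\paragraph{Case 1: $rN>\Lambda$.} Consider the probability measure $\mathrm d\mathbb P=Z^{-1}\e^{-B\ell/r-2B|\xi|/N}\dd\nu$. Since $\nu$ is centrally symmetric and the density increases with $s$, we have $\mathbb E\ell\le1$. In the variables $p=B/r$ and $q=2B/N$,
\begin{align*}
\partial_p\log\Phi&=r-\mathbb E\ell,&\partial_p^2\log\Phi&=\operatorname{Var}\ell-r^2/B,\\
\partial_q\log\Phi&=N-\mathbb E|\xi|,&\partial_q^2\log\Phi&=\operatorname{Var}|\xi|-N^2/(2B).
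\end{align*}
The first formula excludes $r=2$, so the maximum is interior. Thus $r=\mathbb E\ell\le1$, $N=\mathbb E|\xi|$, and both second derivatives are non-positive. By Chebyshev's inequality,
\[
\mathbb P\big(|\ell-r|>\kappa r\ \text{ or }\ \big||\xi|-N\big|>\kappa N\big)\le\frac2{B\kappa^2}.
\]
Let $Q$ be as in proposition \ref{prop:disp}, with $s_0=1-r$. Conjugating $f$ and $g$ reflects $\nu$ in $\xi$ and preserves $\Phi$ and $E$. We may therefore assume that $\mathbb P(Q)\ge1/3$.

Let $T_1=c_1\,1_{|\ell-r|\le r/2}\,\e^{-B\ell/(2r)}\,T$, with $c_1>0$ chosen so that the associated measure $\mu$ has $\mu(Q)=1$. The exponential is a tensor product, so $T_1$ has the form required in proposition \ref{prop:disp}. On its support, $r/4\le1-s^2\le3r$. It follows, with constants depending only on $k$, that $c_1^2$ is comparable to $r^D/Z$ and that $\mu\le C\,\mathbb P$ on $\{\xi>0\}$. Our choice of $B$ gives the second condition in \eqref{eq:hyp}. By maximality, $Z(r,RN)\le R^{2B}Z$ for $R\ge1$. Hence
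\[
\iint_{|\xi|\le RN}|\A[T_1]|^2\le C\e^{2B}R^{2B},
\]
which gives the third condition with some $C_1(k,B)$.

On $Q$ we have $(1-|s|)\xi\ge rN/4\ge H$. Moreover, if $|s|\xi<H$, then $|s(\xi-N)|\le2H\kappa\le\varepsilon_0$. So lemma \ref{lem:window}.iii applies at every point of $Q$ at which each of the three numbers
\[
s(\xi-N),\qquad(1-s)\xi-k/2,\qquad(1+s)\xi-k/2
\]
has distance more than $\varepsilon_0$ from $\Z$. By proposition \ref{prop:disp}, these points have $\mu$-measure at least $1/2$. Therefore
\[
\tfrac12\le CN^D\int_Q|\A[\phi]|^2\dd\mu\le CN^Dc_1^2E\le CN^DE/Z .
\]
We conclude that $\Phi=(rN)^{-B}N^{-B}Z\le CN^{D-B}E\le CE$.

\paragraph{Case 2: $rN=\Lambda$.} Here $\Phi\le Z$, and we show that $Z\le CE$ by a concentration-compactness argument. If this were false, there would be kernels $T_n$ with maximisers $(r_n,N_n)$ such that $r_nN_n=\Lambda$, $Z_n=1$ and $E_n\to0$. Let $\mathcal B_R=\{\ell\le Rr_n,\ |\xi|\le RN_n\}$. Comparison with the admissible point $(\min\{Rr_n,2\},RN_n)$ gives
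\begin{equation}\label{eq:growth}
\nu_n(\mathcal B_R)\le\e^{3B}R^{3B},\qquad R\ge1 .
\end{equation}
For a large fixed $R_0$, the complement of $\mathcal B_{R_0}$ thus contributes at most $1/4$ to $Z_n$, and $\nu_n(\mathcal B_{R_0})\ge3/4$. Let $\epsilon=1/(4R_0\Lambda)$. By lemma \ref{lem:window}.ii, the part of $\mathcal B_{R_0}$ with $1-|s|\le\epsilon r_n$ has measure $O(E_n)$. For large $n$, we get
\begin{equation}\label{eq:mass}
\nu_n\big(\mathcal B_{R_0}\cap\{1-|s|\ge\epsilon r_n\}\big)\ge\tfrac12 .
\end{equation}

\emph{Rescaling.} Pass to a subsequence along which $r_n$ converges. If the limit is positive, let $h_n=1$ and $\ell_*=1$. Otherwise, let $h_n=r_n$ and $\ell_*=\infty$. Define
\[
K_n(u,v)=h_n^{2k+2}\,T_n(1+h_nv,h_nu),\qquad\varphi_n(q)=h_n^{-k}\phi(h_nq),
\]
and let $\M_n$ be the operator $\M$ formed with $\varphi_n$. Then
\[
|\A[K_n](\ell,\xi)|^2=h_n^D\,|\A[T_n](1-h_n\ell,\xi/h_n)|^2 .
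\]
This change of variables preserves area. Fix an integer $m>3B/2$. By \eqref{eq:growth}, \eqref{eq:mass} and \eqref{eq:psi}, there is a compact set $\mathcal K\subset(0,2\ell_*)\times\R$ such that, for every compact $J\subset(0,2\ell_*)$,
\begin{equation}\label{eq:seq}
\iint_{J\times\R}\frac{|\A[K_n]|^2}{(1+\xi^2)^m}\le C_J,\qquad\iint_{\mathcal K}|\A[K_n]|^2\ge c>0,\qquad\|\M_nK_n\|_2^2=E_n .
\end{equation}

\emph{Choice of a base point.} For $P\in L^2(\R^2)$ and $z=(z_1,z_2)$, let $P^z(t,\ell)=\e^{2\pi\ii z_2\ell}P(t+z_1,\ell)$. These shifts preserve the rank of the corresponding kernel and commute with $\M_n$. Write $\mathcal F_1$ for the Fourier transform in $t$. For a real test function $\chi=\chi'\otimes\chi''$, Plancherel's theorem gives
\begin{align*}
\int|\langle P^z,\chi\rangle|^2\dd z&=\iint|\widehat{\chi'}(\xi)|^2\,|\chi''(\ell)|^2\,|\mathcal F_1P|^2\dd\ell\dd\xi,\\
\int\|\chi P^z\|_{\mathcal H_m}^2\dd z&=\pi\iint\big(|\widehat{\chi'}|^2*(1+|\cdot|^2)^{-m}\big)(\xi)\,|\chi''(\ell)|^2\,|\mathcal F_1P|^2\dd\ell\dd\xi .
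\end{align*}
The convolution in the second line is $O((1+\xi^2)^{-m})$.

Let $P_n=K_n^\flat$. By \eqref{eq:seq}, there is a test function $\chi_0$ on $\R\times(0,2\ell_*)$ with $\int|\langle P_n^z,\chi_0\rangle|^2\dd z\ge2$ for all $n$. Let $\chi_1,\chi_2,\dots$ be tensor product cut-offs, equal to one on open sets which exhaust this strip. By \eqref{eq:seq} again, there are $c_j>0$ independent of $n$ such that
\[
\Psi_n(z)=\sum_{j\ge1}c_j\Big(\|\chi_jP_n^z\|^2_{\mathcal H_m}+\frac{\|\chi_j(\M_nK_n)^z\|^2_{\mathcal H_m}}{E_n+1/n}\Big)
\]
has integral at most one. Hence $\Psi_n(z_n)<|\langle P_n^{z_n},\chi_0\rangle|^2$ for some $z_n$.

\emph{The limit.} The functions $P_n^{z_n}/\langle P_n^{z_n},\chi_0\rangle$ are locally bounded in $\mathcal H_m$. A subsequence converges locally weakly to $K^\flat$, where $K$ is tame and $\langle K^\flat,\chi_0\rangle=1$. The vanishing of $3\times3$ minors passes to the limit, so $K$ has local rank at most two. The images of the normalised kernels under $\M_n$ tend to zero as distributions.

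If $\ell_*=1$, then $\M_n=\M$. If $\ell_*=\infty$, the transpose of $\M_n$ maps a test function $\chi$ to
\[
\ell\int_0^1\chi(t+\ell q,\ell)\,\varphi_n(\ell q)\,\varphi_n(\ell(1-q))\dd q .
\]
This converges in $C_c^\infty$ to a fixed positive multiple of the same expression for $\varphi=q_+^k$. In both cases $\M K=0$. Theorem \ref{thm:rigid} gives $K=0$, a contradiction. This proves \eqref{eq:goal}.\qed

\subsection{Proof of theorem \ref{thm:discrete}}\label{ssec:discrete}

Extend $\Delta=\A[x]-\A[y]$ periodically to $\Z^2$. For a continuous weight $\omega\geq0$ which is supported in $|s|\le1$ and is $O((1+|\xi|)^{-2})$, put
\[
I(\omega)=\frac{W^2}L\sum_{m,n\in\Z}\omega\Big(\frac mW,\frac{nW}L\Big)|\Delta(m,n)|^2 .
\]

\emph{Transference.} We first show, in the manner of de Leeuw's restriction theorem, that
\begin{equation}\label{eq:transfer}
I(w)\le C\,I(|\A[\phi]|^2).
\end{equation}
Let $b_\epsilon=\epsilon^{-1}1_{[0,\epsilon]}$ and $f=\sum_{j=0}^{RL-1}x(j)b_\epsilon(\cdot-j/W)$ with $R\in\mathbb N$. Define $g$ from $y$ in the same way. For small $\epsilon$ and $|s'|\le1/(2W)$,
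\[
(\A[f]-\A[g])\Big(\frac mW+s',\xi\Big)=\A[b_\epsilon](s',\xi)\,d_m(\xi),
\]
where $d_m(\xi)$ is the sum of $\big(x(j)\overline{x(j-m)}-y(j)\overline{y(j-m)}\big)\e^{-2\pi\ii j\xi/W}$ over $0\le j,\,j-m<RL$. The integral $\epsilon\int|\A[b_\epsilon](s',\xi)|^2\dd s'$ is at most $2/3$ and tends to $2/3$ as $\epsilon\to0$. Hence
\[
\lim_{\epsilon\to0}\epsilon\iint\omega\,|\A[f]-\A[g]|^2=\frac23\sum_m\int\omega\Big(\frac mW,\xi\Big)|d_m(\xi)|^2\dd\xi .
\]
Up to an error bounded independently of $R$, the sum $d_m$ is the sum over one period multiplied by $\sum_{j<R}\e^{-2\pi\ii jL\xi/W}$. We divide by $R$ and let $R\to\infty$. By Fej\'er's theorem, the limit is $I(\omega)$ times a positive factor independent of $\omega$. So theorem \ref{thm:main} implies \eqref{eq:transfer}, with the same constant.

\emph{Sampling the windows.} Let $|m|,|n|\le L/2$, $s=m/W$ and $\xi=nW/L$. Since $W\le L/2$, there is no wrap-around, and Poisson summation gives
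\begin{equation}\label{eq:poisson}
|\A[\phi_{W,\theta}](m,n)|=\frac W{\sqrt L}\Big|\sum_{j\in\Z}\A[\phi](s,\xi+jW)\,\e^{2\pi\ii j\theta}\Big| .
\end{equation}
The same formula for $\gamma$ shows that $|\A[\gamma_W](m,n)|\le CWL^{-1/2}(1+|\xi|)^{-A}$, and that it vanishes if $|s|\ge1/2$. For $\tau\in\mathcal N$ we thus have $|\A[\gamma_W]((m,n)+\tau)|^2\le CW^2L^{-1}w(s,\xi)$. By \eqref{eq:amb}, $\Gamma(x,y)^2\le CI(w)$. Parseval's identity in $\theta$, applied to \eqref{eq:poisson}, gives
\[
I(|\A[\phi]|^2)=\int_0^1\|M_{\phi_{W,\theta}}[x]-M_{\phi_{W,\theta}}[y]\|_{\mathrm F}^2\dd\theta .
\]
With \eqref{eq:transfer}, this proves \eqref{eq:frac}.

\emph{Aliasing.} As $|\xi|\le W/2$, lemma \ref{lem:window}.i gives $\sum_{j\ne0}|\A[\phi](s,\xi+jW)|\le CW^{-k-1}$. Using \eqref{eq:poisson} with $\theta=0$, we find
\begin{equation}\label{eq:alias}
I(|\A[\phi]|^2)\le2\|M_{\phi_W}[x]-M_{\phi_W}[y]\|_{\mathrm F}^2+\frac{C}{W^{2k}L}\big(\sigma(x)+\sigma(y)\big),
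\end{equation}
where
\[
\sigma(x)=\sum_{|m|<W}\sum_{n\in\Z_L}|\A[x](m,n)|^2=\sum_{|m|<W}\sum_{j\in\Z_L}|x(j)|^2|x(j-m)|^2 .
\]
The window $\phi_W$ is bounded below by a positive constant on at least $W/4$ consecutive indices, and eight translates of these cover $2W$ consecutive indices. Consequently,
\[
W\sigma(x)\le\sum_{m\in\Z_L}\Big(\sum_{j=0}^{2W-1}|x(m+j)|^2\Big)^2\le C\sum_{m\in\Z_L}\Big(\sum_{n\in\Z_L}M_{\phi_W}[x](m,n)\Big)^2\le CL\,\|M_{\phi_W}[x]\|_{\mathrm F}^2 .
\]
The last term in \eqref{eq:alias} is therefore at most $CW^{-2k-1}\big(\|M_{\phi_W}[x]\|^2_{\mathrm F}+\|M_{\phi_W}[y]\|^2_{\mathrm F}\big)$. The triangle inequality for $\|M_{\phi_W}[y]\|_{\mathrm F}$ now yields \eqref{eq:single}.\qed

\appendix
\section{Estimates for the ambiguity function of a taper}\label{app:window}

\begin{proof}[Proof of lemma \ref{lem:window}]
Let $\ell=1-|s|$. By \eqref{eq:psi}, we have to estimate $\widehat{\psi_\ell}$. The derivatives of $\psi_\ell$ on $[0,\ell]$ are bounded uniformly in $\ell$, and those of order less than $k$ vanish at both ends. Integrating by parts $k+1$ times proves item i.

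By symmetry,
\[
\e^{\pi\ii\ell\xi}\,\widehat{\psi_\ell}(\xi)=\int_0^\ell\psi_\ell(q)\cos\big(2\pi(q-\ell/2)\xi\big)\dd q .
\]
If $\ell|\xi|\le1/4$, the cosine is at least $1/\sqrt2$. As $\psi_\ell\ge c\ell^{2k}$ on $[\ell/3,2\ell/3]$, item ii follows.

Finally, let $\rho=\min\{\ell,1-\ell\}$ and $\rho\xi\ge1$. Then $\phi(\ell)$ is comparable to $\rho^k$, and $|\phi^{(j)}(\ell)|\le C_j\rho^{k-j}$ for all $j\ge0$. By Leibniz' rule,
\[
\psi_\ell^{(k)}(0+)=\phi^{(k)}(0+)\,\phi(\ell),\qquad|\psi_\ell^{(k+j)}(0+)|\le C_j\rho^{k-j}.
\]
Moreover, $\psi_\ell^{(j)}(\ell-)=(-1)^j\psi_\ell^{(j)}(0+)$. Integrating by parts $2k+2$ times leaves a remainder $O(\xi^{-2k-2})$ and gives
\[
\e^{\pi\ii\ell\xi}\,\widehat{\psi_\ell}(\xi)=\frac{2\phi^{(k)}(0+)\,\phi(\ell)}{(2\pi\xi)^{k+1}}\Big(\sin\pi\Big(\ell\xi-\frac k2\Big)+O\Big(\frac1{\rho\xi}\Big)\Big).
\]
Since $\phi(\ell)\ge c\,\xi^{-k}$, this proves item iii. The left side is real, so it also changes sign infinitely often when $0<\ell<1$.
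\end{proof}

\end{document}
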